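# Envy-Freeness in Distance Preservation Games Is W[1]-Complete in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graphical distance preservation game, $k$ agents with ideal distances to one another are allocated to distinct vertices of an $n$-vertex graph. Deligkas, Eiben, Goldsmith, Knop, and Schierreich showed that deciding the existence of an envy-free allocation is NP-complete and can be done in time $n^{O(k)}$. They asked whether the problem is fixed-parameter tractable in $k$. We prove that it is W[1]-complete, even if the preferences are symmetric, all ideal distances are 1, and the graph is a caterpillar. For symmetric preferences with unrestricted ideal distances, it is W[1]-complete on caterpillars of maximum degree three. Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, we obtain a dichotomy for general preferences: on a graph class closed under topological minors, the problem is fixed-parameter tractable exactly when the class misses one of these caterpillars. We also show that, for general graphs and preferences, time $f(k)n^{o(k)}$ is impossible unless cliques of size $k$ can be found in such time.

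## 1 Introduction

Suppose that your small team moves into a nearly empty office building, and you are asked to hand out the rooms. Everyone tells you how far they would like to sit from certain colleagues. Nobody minds the vacant rooms, but anyone who would rather trade places with a teammate will complain. With so few people and so much space, the task looks easy. Is it?

Deligkas et al. [6] formalized such situations as *graphical distance preservation games*, building on the model of Aziz et al. [1]. They proved that deciding the existence of an envy-free allocation is NP-complete, even for symmetric preferences in which every ideal distance is 1. In all of their hardness constructions, however, the agents occupy most or all of the graph. For $k$ agents and $n$ vertices, they gave an $n^{O(k)}$ algorithm, and fixed-parameter algorithms for $k$ combined with several graph parameters. They singled out the complexity with respect to $k$ alone as their main open problem and conjectured W[1]-hardness. They also asked what happens when the treewidth or clique-width is an additional parameter.

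The difficulty is that agents envy only occupied vertices. A few agents in a large graph may ignore the intended gadgets and settle elsewhere. For instance, any $k$ pairwise equidistant vertices give an envy-free allocation, whatever the preferences are.

### 1.1 Our Contribution

We prove the conjecture and locate the boundary of tractability. Throughout, the parameter is the number $k$ of agents.

We first show that the problem is W[1]-complete (Theorem 1). Our reduction from Clique uses a number of agents linear in the size of the clique. Hence the exponent of the $n^{O(k)}$ algorithm is optimal up to a constant factor, unless Clique has an $f(k)n^{o(k)}$ algorithm. This reduction uses asymmetric preferences and graphs of bounded degree.

We then restrict the topology. With symmetric preferences and unrestricted ideal distances, the problem is W[1]-complete on caterpillars of maximum degree three (Theorem 2). These are trees of pathwidth one, so adding treewidth or clique-width as a parameter does not help.

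On the positive side, we give a fixed-parameter algorithm for $k$ combined with the largest number of vertices of degree at least three on a shortest path (Theorem 3). It covers paths and cycles, and it implies the fixed-parameter tractability results of [6]. Together, Theorems 2 and 3 classify, for general preferences, all graph classes closed under topological minors (Corollary 2).

Finally, we restrict the preferences. Our main result is that the problem is W[1]-complete even if the preferences are symmetric, every ideal distance is 1, and the topology is a caterpillar, now of unrestricted degree (Theorem 4). Thus the preferences shown to be NP-hard in [6, Theorem 1] remain hard with few agents on very simple trees.

### 1.2 Related Work

The closest earlier result is [6, Theorem 14], which gives W[1]-hardness in the number of agents that take part in some preference. That reduction fills the rest of the graph with indifferent agents, so the total number of agents is unbounded. Our hardness results imply it. Similarly, the W[1]-hardness results of Ceylan et al. [2] for envy-free *seat arrangement* bound the number of non-isolated seats rather than the number of agents.

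The number of agents has been studied as a parameter in two neighboring models. In *topological distance games*, deciding the existence of an individually rational outcome is W[1]-complete [7]. In *network allocation games with anonymous preferences*, deciding the existence of an envy-free allocation is fixed-parameter tractable [8].

Chakraborty et al. [3] prove that model checking existential first-order sentences with distance comparisons is W[1]-complete on caterpillars. A sentence can choose its comparisons freely and can ask for a vertex of a given degree. An agent can do neither directly, and most of our work goes into enforcing such requirements through envy.

We borrow several ideas. Sidon-type labels are a standard way to express cliques by linear constraints [9, 13]. Storing a matrix in the distances of a grid-like graph goes back at least to lower bounds for distance labeling [12]. Our algorithm combines the Ramsey argument of [6, Theorem 11] with integer programming on subdivisions of small graphs, an approach known from work on the max leaf number [11].

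## 2 The Model

We write $[i]=\{1,\dots,i\}$. A *distance preservation game* consists of a set $A$ of $k$ agents and a connected simple graph $G$ on $n\ge k$ vertices, called the *topology*. Each agent $a$ has a set $M_a\subseteq A\setminus\{a\}$ and a positive integer *ideal distance* $d_a(b)$ for every $b\in M_a$. The preferences are *symmetric* if $b\in M_a$ implies $a\in M_b$ and $d_a(b)=d_b(a)$. In that case we call $a$ and $b$ *friends*.

An *allocation* is an injective map $\pi\colon A\to V(G)$. We abbreviate $D(a,b)=\operatorname{dist}_G(\pi(a),\pi(b))$. The *cost* of $a$ is $\sum_{b\in M_a}|d_a(b)-D(a,b)|$.

**Definition 1.** Agent $a$ *envies* agent $b$ if exchanging their vertices strictly lowers the cost of $a$. An allocation in which nobody envies anybody is *envy-free*. EF-Existence is the problem of deciding whether a given game has such an allocation.

The exchange does not change $D(a,b)$. Therefore $a$ does not envy $b$ if and only if

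$$\sum_{c\in M_a\setminus\{b\}}|d_a(c)-D(a,c)|\ \le \sum_{c\in M_a\setminus\{b\}}|d_a(c)-D(b,c)|. \tag{1}$$

A *caterpillar* consists of a path, called its *spine*, and further vertices, called *leaves*, each adjacent only to one spine vertex. We number the spine by consecutive integers from left to right and call these numbers *coordinates*. A leaf has the coordinate of its neighbor. A graph is *subcubic* if its maximum degree is at most three. The *sphere* of radius $r$ around a vertex is the set of vertices at distance exactly $r$ from it.

We use the standard facts that Clique and Multicolored Clique are NP-hard, and W[1]-hard in the size of the clique [5].

**Example 1.** Take three mutual friends with ideal distance 1. On a path there is no envy-free allocation, since each outer agent envies the middle one. If we attach a leaf to an inner vertex, the three neighbors of that vertex give an envy-free allocation. A single leaf can therefore decide the answer, however long the path is.

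## 3 Envy-Freeness

We start with a gadget that forces agents onto equidistant vertices. For odd $t\ge3$, a *lock* consists of agents $a_i$, $i\in\mathbb Z_t$, with

$$M_{a_i}=\{a_{i-1},a_{i+1}\},\qquad d_{a_i}(a_{i+1})=1,\qquad d_{a_i}(a_{i-1})=n.$$

**Lemma 1.** No member of a lock is envious if and only if

1. its members are pairwise equidistant, and
2. each agent outside the lock is equally far from all its members.

*Proof.* The cost of $a_i$ is $n-1+D(a_i,a_{i+1})-D(a_i,a_{i-1})$. Under the two conditions, it equals $n-1$ both before and after any exchange involving $a_i$.

Conversely, suppose that no member is envious. Applying (1) to $a_i$ and each of $a_{i-1},a_{i+1}$ gives

$$D(a_i,a_{i+1})\le D(a_{i-1},a_{i+1})\le D(a_{i-1},a_i).$$

Going around the cycle shows that all these distances have one value $\delta$. It follows that

$$D(b,a_{i-1})\le D(b,a_{i+1})\qquad\text{for every agent } b\notin\{a_{i-1},a_{i+1}\}.$$

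Indeed, for $b=a_i$ this is an equality, and otherwise it is (1). Since $t$ is odd, steps of length two visit all of $\mathbb Z_t$. For $b$ outside the lock, this proves the second condition. For $b=a_j$ we obtain

$$\delta=D(a_j,a_{j+2})\le D(a_j,a_{j+4})\le\dots\le D(a_j,a_{j+2(t-1)})=\delta,$$

which proves the first. ∎

We use the first condition to select a vertex of a Clique instance and the second to test adjacency.

**Theorem 1.** EF-Existence is W[1]-complete when parameterized by $k$. Moreover, an $f(k)n^{o(k)}$ algorithm for it would detect $\kappa$-cliques in $N$-vertex graphs in time $f'(\kappa)N^{o(\kappa)}$. Both statements hold even if the maximum degree is bounded by an absolute constant and $|M_a|=2$ for every agent $a$.

*Proof.* For membership, we use the characterization of Chen et al. [4]. A problem is in W[1] if it is decided by a nondeterministic random access machine with two properties, for some computable $f$. Its running time, addresses, and register contents are at most $f(k)$ times a polynomial in the input size, and all its guesses occur in the last $f(k)$ steps.

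We first replace every ideal distance above $n$ by $n$, which shifts each agent's cost by a constant. We then tabulate all distances in $G$. Finally, we guess $k$ vertices and check distinctness and (1) in $O(k^3)$ steps.

For hardness, let $H$ be a graph on $[N]$ and let $\kappa\le N$. We build a graph $G_0$ with two vertices $r(x,y)$ and $c(x,y)$ *over* every point $(x,y)\in[2N]^2$. It has all *row edges* $r(x,y)r(x+1,y)$, all *column edges* $c(x,y)c(x,y+1)$, and all *rungs* $r(x,y)c(x,y)$. For each $uv\in E(H)$, we subdivide the rungs over $(2u,2v)$ and $(2v,2u)$ once. A subdivision vertex lies over the same point as its rung. The graph $G_0$ is connected and triangle-free.

Put $r_u=r(2u,2u)$ and $c_u=c(2u,2u)$. To obtain $G$, replace each $r_u$ by a clique of 183 copies and each $c_u$ by a clique of 182 copies. Every other vertex is its own single copy, and copies of adjacent vertices are adjacent. Distances between copies of distinct vertices are then the same as in $G_0$. The copies of $r_u$ and $c_u$ form a clique of size 365, which we call the *socket* of $u$. The agents form $\kappa$ disjoint locks of size 365.

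**Claim 1.** Every set $X$ of 365 pairwise equidistant vertices is a socket.

*Proof.* The distance between vertices over points $P$ and $Q$ is at least $\|P-Q\|_1$. It is at most $\|P-Q\|_1+6$, because we can travel along one row and one column and use at most three rungs.

Let $\delta$ be the common distance in $X$. Then $X$ lies over an axis-parallel square of side $\delta$. If $\delta\ge11$, cut this square into 25 squares of side $\delta/5$. Two vertices over the same small square have distance at most $2\delta/5+6<\delta$, so $|X|\le25$. If $2\le\delta\le10$, then $X$ contains at most one copy of each vertex of $G_0$, so $|X|\le3\cdot11^2=363$.

Hence $X$ is a clique. As $G_0$ is triangle-free, $X$ consists of copies of the ends of one edge. Only the edges $r_uc_u$ have enough copies. ◀

**Claim 2.** Let $u\ne v$ and $\ell=4|u-v|$. In $G_0$ we have $\operatorname{dist}(r_u,r_v)=\operatorname{dist}(c_u,c_v)=\ell+2$. Moreover, $\operatorname{dist}(r_u,c_v)$ is $\ell+2$ if $uv\in E(H)$, and $\ell+1$ otherwise.

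*Proof.* Every path in question uses at least $\ell/2$ row edges and at least $\ell/2$ column edges. A path from $r_u$ to $r_v$ must also use at least two rungs. Two unsubdivided rungs suffice, since we can use an odd column between $2u$ and $2v$. The case of $c_u,c_v$ is symmetric.

A path from $r_u$ to $c_v$ uses an odd number of rungs. If it uses only one, this is the rung over $(2v,2u)$, which has length two exactly when $uv\in E(H)$. Any other path has length at least $\ell+3$. ◀

By Lemma 1 and Claim 1, each lock fills a socket in an envy-free allocation. By Claim 2, locks that fill sockets satisfy the second condition of Lemma 1 exactly when the corresponding vertices of $H$ are pairwise adjacent. Thus an envy-free allocation exists if and only if $H$ has a $\kappa$-clique. The construction takes polynomial time and has bounded degree, with $k=365\kappa$ and $n=O(N^2)$. ∎

### 3.1 Restricted Topology

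On caterpillars, we encode adjacency arithmetically. An instance of **Interval Sums** has variables $y_1,\dots,y_m$, nonempty finite lists $Y_i\subset\mathbb Z$, and $p\ge1$ constraints

$$\sigma_j\Big(\sum_{i\in S_j}y_i-B_j\Big)\le0,\qquad j\in[p]. \tag{2}$$

Each $S_j$ is a nonempty interval of $[m]$, and each $B_j$ is an integer. For $j<p$ we have $\sigma_j=1$, so these constraints are upper bounds. The last constraint is a lower bound on the total sum: $\sigma_p=-1$ and $S_p=[m]$. The question is whether some choice of $y_i\in Y_i$ satisfies (2). All numbers are given in unary, and $U\ge1$ bounds their absolute values.

**Lemma 2.** Interval Sums is NP-hard, and it is W[1]-hard when parameterized by $m+p$.

*Proof.* We reduce from Multicolored Clique. Let $H$ be a graph on $[N]$ with color classes $V_1,\dots,V_\kappa$. We may assume that $\kappa\ge2$ and that every two classes are joined by an edge. Label each vertex $v$ by

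$$s(v)=\sum_{e=1}^4v^e(4N^4+1)^{e-1}.$$

In base $4N^4+1$, the digits of a sum of four labels are the first four power sums of the four vertices. By Newton's identities, such a sum determines the multiset of these vertices.

For each pair of colors $i<j$, create a *block* of five consecutive variables. Their lists consist of all numbers of the respective forms

$$s(u),\quad -2s(u),\quad s(u)+s(v),\quad -2s(v),\quad s(v), \tag{3}$$

where $u\in V_i$ and $v\in V_j$. In the third list we also require $uv\in E(H)$.

We require every block to have sum at most zero and the total sum to be at least zero. Then every block has sum zero, which is an equation

$$s(u_1)+s(u_3)+s(v_3)+s(v_5)=2s(u_2)+2s(v_4).$$

Since $V_i$ and $V_j$ are disjoint, it forces $u_1=u_2=u_3$ and $v_3=v_4=v_5$. So the block takes the values (3) for a single edge $uv$.

At the first four positions of this block, the prefix sums of the whole sequence are $s(u),-s(u),s(v),-s(v)$. Give these positions the types $(i,+),(i,-),(j,+),(j,-)$. For all positions $\ell<\ell'$ of the same type, add the constraint $y_{\ell+1}+\dots+y_{\ell'}\le0$.

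If one block selects $u\in V_i$ and a later block selects $u'\in V_i$, these constraints say that $s(u')\le s(u)$ and $-s(u')\le-s(u)$. They hold exactly when $u=u'$. Solutions therefore correspond to multicolored cliques. The reduction takes polynomial time, and $m+p=O(\kappa^3)$. ∎

In the next reduction, each important agent receives twenty private friends. Their envy alone confines the agent to a list of vertices of our choice.

**Theorem 2.** EF-Existence is W[1]-complete when parameterized by $k$, even for symmetric preferences on subcubic caterpillars.

*Proof.* We reduce from Interval Sums. Put $R=3U$ and $q=m+21+2p$. Let $L=4qR$; any larger multiple of 3 would also work.

**Principal agents.** There are $q$ principal agents. Each of them, say $c$, has a *home* $z(c)$ and a set $X(c)$ of *permitted coordinates*.

- The variable agents $a_1,\dots,a_m$ and the reference agents $w_0,\dots,w_{20}$ have the homes $L,2L,\dots,(m+21)L$. We set $X(a_i)=\{z(a_i)+3y:y\in Y_i\}$ and $X(w_i)=\{z(w_i)\}$.
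- For each $j\in[p]$, a *tester* $t_j$ and a *bait* $b_j$ share the home $z_j=(m+21+j)L$. We set $X(t_j)=\{z_j-\sigma_jR\}$ and $X(b_j)=\{z_j+\sigma_jR\}$.

The only friendships between principal agents are the following.

| Friend of $t_j$ | Ideal distance |
|---|---|
| $a_i$, for $i\in S_j$ | $z_j-z(a_i)$ |
| $w_0$ | $z_j-z(w_0)-3B_j$ |
| $w_i$, for $i\in[20]$ | $z_j-z(w_i)+\sigma_jR$ |

**Sensors.** Let $g_\ell=4q\ell^2+\ell$ for $\ell\in[2q]$, and let $Z=(g_{2q}+1)L$. The $i$-th principal agent *owns* the sensors numbered $2i-1$ and $2i$. Sensor $\ell$ with owner $c$ has radius

$$\rho_\ell=5Z+g_\ell L-z(c)\ \ge\ 4Z+4.$$

It consists of ten agents whose only friend is $c$. Two *central* agents have ideal distance $\rho_\ell$. The other eight have ideal distances $\rho_\ell\pm1,\dots,\rho_\ell\pm4$.

**Topology.** The *marks* of sensor $\ell$ with owner $c$ are the numbers $x+\rho_\ell$ for $x\in X(c)$. They are multiples of 3 within $R$ of $5Z+g_\ell L$. The spine has coordinates $0,\dots,6Z$. For every mark $\mu$, we attach one leaf at coordinate $\mu-1$.

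This is a subcubic caterpillar whose leaves all have coordinates between $5Z$ and $6Z$. The construction takes polynomial time, and $k=21q$.

**Claim 3.** Every sphere has at most four vertices. A sphere of radius $r\ge4Z$ has at most two. If it has two, then its center is a spine vertex whose coordinate $x$ is such that $x+r$ is a mark.

*Proof.* At most two spine vertices have any given distance from the center, and each spine vertex carries at most one leaf. This gives the first bound.

Let $r\ge4Z$, and let $x$ be the coordinate of the center. Spine vertices at distance $r-1$ or $r$ have coordinates more than $3Z$ away from $x$, so they all lie on one side of $x$. The sphere thus contains at most one spine vertex and at most one leaf. If it contains a leaf, then $x<3Z$, so the center is on the spine. The leaf then has coordinate $x+r-1$. ◀

**Claim 4.** In an envy-free allocation, every principal agent $c$ is on the spine at a coordinate in $X(c)$.

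*Proof.* Consider a sensor of $c$ with radius $\rho$. By (1), if $e$ belongs to this sensor, then $D(e,c)$ is closest to $d_e(c)$ among all values $D(b,c)$ with $b\ne c$. Hence the two central agents have the same cost $\delta$, and none of these values lies strictly between $\rho-\delta$ and $\rho+\delta$.

Suppose that $\delta\ge1$. Take a central agent, at distance $\rho+\varepsilon\delta$ from $c$, where $\varepsilon\in\{-1,1\}$. For $1\le i\le\min(\delta,4)$, the value $\rho+\varepsilon\delta$ is the unique one closest to $\rho+\varepsilon i$. The sphere of radius $\rho+\varepsilon\delta$ around $\pi(c)$ therefore also contains $\min(\delta,4)$ non-central agents.

For $\delta\ge4$, this gives five vertices on one sphere. For $\delta\in\{2,3\}$, it gives at least three on a sphere of radius at least $4Z$. Both contradict Claim 3. For $\delta=1$, each central agent shares its sphere with a non-central agent, so the two central agents lie on different spheres. Both spheres of radii $\rho\pm1$ then have two vertices. This yields two marks differing by two, which is impossible.

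Thus $\delta=0$ for both sensors $\ell,\ell+1$ of $c$. By Claim 3, agent $c$ is on the spine at some coordinate $x$, and both $x+\rho_\ell$ and $x+\rho_{\ell+1}$ are marks. Let them be marks of sensors $\alpha$ and $\alpha'$, respectively. Their difference is $(g_{\ell+1}-g_\ell)L$, and it is within $2R<L$ of $(g_{\alpha'}-g_\alpha)L$. Hence

$$g_{\alpha'}-g_\alpha=g_{\ell+1}-g_\ell.$$

Since $|\alpha'-\alpha|<2q$, reducing modulo $4q$ gives $\alpha'=\alpha+1$. The consecutive differences of $(g_\ell)$ are strictly increasing, so $\alpha=\ell$. This means that $x\in X(c)$. ◀

Now consider any allocation with all principal agents at permitted spine vertices. It defines values $y_i\in Y_i$. If $t_j$ were at coordinate $z_j+\tau$ with $|\tau|\le R$, its principal friends would contribute

$$\sum_{i\in S_j}|3y_i-\tau|+|3B_j+\tau|+20\,|\sigma_jR-\tau|$$

to its cost. An exchange with $b_j$ changes $\tau$ from $-\sigma_jR$ to $\sigma_jR$. As $|3y_i|,|3B_j|\le R$, this contribution changes by

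$$-6\sigma_j\Big(\sum_{i\in S_j}y_i-B_j\Big)-40R. \tag{4}$$

The tester moves by $2R$, so the contribution of its twenty sensor agents grows by at most $40R$. If $t_j$ does not envy $b_j$, constraint $j$ therefore holds. Together with Claim 4, this shows that every envy-free allocation gives a solution.

Conversely, take a solution and put the principal agents at the corresponding permitted spine vertices. For a sensor $\ell$ whose owner is at $x$, let $\mu=x+\rho_\ell$. Place its agents at their ideal distances, using the spine vertices $\mu-4,\dots,\mu+4$ and the leaf at $\mu-1$. Different sensors use disjoint vertices, since $L>2R+8$.

Sensor agents and baits have cost zero. Every other agent $c$ has cost at most $2Rq\le L/2$, and we check its possible exchanges.

- After an exchange with a sensor agent, $c$ is within distance $Z+2$ of one of its own sensor agents. Its cost is then at least $3Z-2>L/2$.
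- After an exchange with a principal agent that has another home, each sensor agent of $c$ contributes at least $L-2R>L/2$.
- If $c=t_j$ exchanges with $b_j$, the contribution of its sensor agents grows by exactly $40R$. By (2) and (4), its cost does not decrease.

The allocation is thus envy-free. Membership in W[1] follows from Theorem 1. ∎

The number of agents in this construction does not depend on $L$, while $n>L$. Choosing $L\ge k^{1/\varepsilon}$ strengthens [6, Theorem 6], where the bound is $k\le\frac35n+1$.

**Corollary 1.** For every fixed $\varepsilon>0$, EF-Existence is NP-complete for symmetric preferences on subcubic caterpillars, even if $k\le n^\varepsilon$.

The hard caterpillars have many *branch vertices*, that is, vertices of degree at least three, along one shortest path. We show next that this is necessary. Let $\beta(G)$ be the largest number of branch vertices on a shortest path of $G$.

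**Theorem 3.** EF-Existence can be decided in time $2^{O(k^2(k+\beta(G)))}$ times a polynomial in the input size.

*Proof.* Assume $k\ge2$ and write $\beta=\beta(G)$. Every graph on at least $4^k$ vertices has a clique or an independent set of size $k$ [10]. So if some vertex has at least $4^k$ neighbors, then $k$ of them are pairwise at distance one, or pairwise at distance two. By (1), any allocation to these vertices is envy-free, and we accept.

Otherwise, let $B$ consist of an arbitrary root and all vertices whose degree is not two. The edges of $G$ split into *threads*: paths or cycles that begin and end in $B$ and have no inner vertex in $B$. A shortest path from the root to a vertex of $B$ consists of at most $\beta+1$ threads, each determined by its first edge. Hence $|B|\le4^{k(\beta+2)}$, and there are at most $4^{k(\beta+3)}$ threads.

Guess a thread for every agent $a$, and let an integer variable $\tau_a$, between zero and the length of the thread, give its position. Also guess the order of these variables. Then each $D(a,b)$ is the minimum of at most five affine functions. Four correspond to leaving the thread of $a$ at one end and taking a shortest path to an end of the thread of $b$. The fifth is $|\tau_a-\tau_b|$, and it is present only if the two threads coincide.

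For every pair of agents, guess which function attains the minimum. Then guess the sign of the expression inside each absolute value in (1). The consistency of these guesses, the conditions $D(a,b)\ge1$ for $a\ne b$, and the inequalities (1) are now linear constraints in $k$ integer variables.

Their feasibility can be decided in time $k^{O(k)}$ times a polynomial in their encoding length [14]. There are $2^{O(k^2\beta+k^3)}$ guesses, and we accept if one of the systems is feasible. ∎

We have $\beta(G)\le\operatorname{diam}(G)+1$. The diameter of a connected graph is bounded in terms of each of its vertex cover number, neighborhood diversity, modular-width, and distance to clique. Theorem 3 therefore gives fixed-parameter tractability for all the combined parameters treated in [6]. It also completes the following classification.

**Corollary 2.** Let $\mathcal C$ be a graph class closed under topological minors. Consider EF-Existence with arbitrary preferences and topologies from $\mathcal C$, parameterized by $k$. It is W[1]-complete if $\mathcal C$ contains every subcubic caterpillar, and fixed-parameter tractable otherwise.

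*Proof.* The first case follows from Theorems 1 and 2. Suppose that $\mathcal C$ misses a subcubic caterpillar $T$ on $s$ vertices. This graph is a subgraph of the *comb* obtained by attaching one leaf to each vertex of an $s$-vertex path.

Suppose that a shortest path $P$ in some $G\in\mathcal C$ has at least $3s+2$ branch vertices. Choose $s$ of them that are inner vertices of $P$ and pairwise at distance at least three. Since $P$ is induced, each has a neighbor outside $P$. These neighbors are distinct, because the chosen vertices are at distance at least three. So $G$ contains a subdivision of the comb, which contradicts $T\notin\mathcal C$. Hence $\beta(G)\le3s+1$, and Theorem 3 applies. ∎

### 3.2 Restricted Preferences

Both reductions so far use large ideal distances. We now allow only the ideal distance 1, so agents simply want to be near their friends. On a caterpillar, this forces each agent to be close to a median of itself and its friends. We control these medians by giving groups of agents carefully chosen sizes.

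**Theorem 4.** EF-Existence is W[1]-complete when parameterized by $k$, even if the preferences are symmetric, every ideal distance is 1, and the topology is a caterpillar.

*Proof.* We reduce from Interval Sums and put $r=m+p\ge2$. The agents are partitioned into linearly ordered *groups*. Members of one group are mutual friends. Between two groups, either all pairs are friends or none are.

**Light groups and posts.** There are $r$ *light* groups of eight agents each: a *variable group* for each variable and a *tester* $T_j$ for each constraint. List the variable groups in their given order. For each $j<p$, insert $T_j$ directly before the first variable of $S_j$. Put $T_p$ last. Call the resulting sequence $X_1,\dots,X_r$, and interleave it with further groups called *posts*:

$$P_0,\ X_1,\ P_1,\ X_2,\ \dots,\ X_r,\ P_r,\qquad |P_i|=8r+4i+1.$$

For $j<p$, the *bait* of $T_j$ is the post directly after the last variable of $S_j$. The bait of $T_p$ is $P_0$. Thus the variables between $T_j$ and its bait are exactly those of $S_j$, and no tester is next to its own bait.

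All light groups are friends with one another. Every light group is friends with every post, except that a tester is not friends with its bait.

**Ballast.** The *balance* of a light group is the number of its friends in earlier groups minus the number of its friends in later groups. We want every variable group to have balance $1$ and every tester $T_j$ to have balance $-8\sigma_j$.

We treat the light groups one at a time. Suppose that the balance of $X$ must increase by an integer $\tau$. Let $K$ be the least odd integer that exceeds $|\tau|$ and all current group sizes by at least four. Add the following *ballast groups*, each of which is friends with $X$ and with no other group.

- If $\tau$ is odd, add groups of sizes $K,K+4$ at the beginning of the order, and one of size $2K+4-\tau$ at the end.
- If $\tau$ is even, add groups of sizes $K,K+4,K+8$ at the beginning, and one of size $3K+12-\tau$ at the end.

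This changes the balance of no other light group. We call posts and ballast groups *heavy*. Their sizes are odd, exceed $8r$, and differ pairwise by at least four. No two heavy groups are friends. The total number $k$ of agents is bounded by a computable function of $r$.

**Topology.** Put $\Delta=k^2$ and $g=(U+1)\Delta$. We give each group $C$ an integer home $z(C)$, increasing along the order. Consecutive homes are $g$ apart, except for one special gap per tester. For a tester $T_j$ with bait $P$, this is the gap between $T_j$ and the neighboring post $P'$ in the direction of $P$. We choose it so that

$$|z(P)-z(T_j)|=2\sum_{C}|C|\,|z(P)-z(C)|-16\sigma_j\Delta B_j, \tag{5}$$

where $C$ ranges over the groups strictly between $T_j$ and $P$.

Fix the special gaps for $j<p$ from right to left, and fix the gap of $T_p$ last. The right-hand side of (5) then involves only gaps that are already fixed. By induction, each new gap is at least

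$$(2|P'|-1)\,|z(P)-z(P')|-16\Delta U\ \ge\ 33g-16g\ \ge\ g.$$

It is also at most $2k+16$ times the sum of the gaps fixed before it. The sum of all gaps is therefore at most $(2k+17)^p\,kg$.

A *site* is the set of leaves attached to one spine vertex. Each heavy group or tester $C$ gets its own site of $|C|$ leaves at coordinate $z(C)$. The variable group $C$ of $y_i$ gets a site of eight leaves at $z(C)+\Delta y$ for every $y\in Y_i$. There are no other leaves, and the spine runs from the first site to the last. Any two sites are at least $\Delta$ apart, and sites of different groups appear in the order of the groups. The game is constructed in fixed-parameter time.

**Envy in terms of medians.** Fix an allocation. Let $x(a)$ be the coordinate of agent $a$. Let $\lambda(a)=1$ if $a$ is on a leaf, and $\lambda(a)=0$ otherwise. For distinct agents,

$$D(a,b)=|x(a)-x(b)|+\lambda(a)+\lambda(b).$$

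For a group $C$, let $N_C$ consist of its members and all their friends. Define

$$W_C=|N_C|,\qquad \Phi_C(t)=\sum_{c\in N_C}|t-x(c)|\quad(t\in\mathbb R).$$

If $a\in C$ exchanges with $b$, its cost changes by $\sum_{c\in N_C\setminus\{a,b\}}(D(b,c)-D(a,c))$. If $b$ is a friend of $a$, this equals

$$\Phi_C(x(b))-\Phi_C(x(a))+(W_C-2)(\lambda(b)-\lambda(a)). \tag{6}$$

If $b$ is not a friend and both agents are on leaves, it equals

$$\Phi_C(x(b))-\Phi_C(x(a))-|x(b)-x(a)|. \tag{7}$$

The function $\Phi_C$ is convex. Its minimizers form the median interval $I_C$ of the coordinates of $N_C$. The endpoints of $I_C$ are such coordinates, and its interior contains none. Outside $I_C$, the slope of $\Phi_C$ has absolute value at least one. If $W_C$ is odd, then $I_C$ is a single point. This is the case for heavy groups, by their sizes, and for variable groups, by their balance.

For a choice of values $y_i\in Y_i$, the *canonical allocation* puts every variable group on the site of its value and every other group on its own site.

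**Claim 5.** In the canonical allocation, for a tester $T=T_j$ with bait $P$,

$$\Phi_T(z(P))-\Phi_T(z(T))-|z(P)-z(T)|=-16\Delta\sigma_j\Big(\sum_{i\in S_j}y_i-B_j\Big). \tag{8}$$

*Proof.* Let $d=|z(P)-z(T)|$. By the balance of $T$, exactly half of $N_T$ lies at $z(T)$ or on the side of it away from $P$. Each of these agents contributes $d$ to $\Phi_T(z(P))-\Phi_T(z(T))$. Each agent $c$ of the other half contributes $-d$, and an additional $2|z(P)-x(c)|$ if it lies between $T$ and $P$.

All groups between $T$ and $P$ are friends with $T$. Hence $\Phi_T(z(P))-\Phi_T(z(T))$ is twice the sum of $|z(P)-x(c)|$ over their members. If $c$ belongs to the variable group $C$ of $y_i$, then

$$|z(P)-x(c)|=|z(P)-z(C)|-\sigma_j\Delta y_i.$$

Each variable group has eight members, and all other agents are at their homes. Subtracting (5) gives (8). ◀

**From a solution to an allocation.** Consider the canonical allocation of a solution. All agents are on leaves. Let $C$ be a group and $s$ its coordinate.

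If $C$ is heavy, it forms a strict majority of $N_C$. If $C$ is a variable group, the slopes of $\Phi_C$ directly to the left and right of $s$ are $-7$ and $9$. In both cases $\Phi_C(t)-\Phi_C(s)\ge|t-s|$ for all $t$. By (6) and (7), no member of $C$ is envious.

Let $C=T_j$ with $j<p$ and bait $P$. The two slopes at $s$ are now $-16$ and $0$. So no member of $C$ envies a friend or an agent to its left. Every non-friend to its right has coordinate at least $z(P)$. The convex function

$$t\mapsto\Phi_C(t)-\Phi_C(s)-(t-s)$$

vanishes at $s$, and it is nonnegative at $z(P)$ by (2) and (8). It is therefore nonnegative for all $t\ge z(P)$, and (7) rules out envy. The case $C=T_p$ is the mirror image. Thus the allocation is envy-free.

**From an allocation to a solution.** Now fix any envy-free allocation. We show that it is close to a canonical one.

**Claim 6.** For every group $C$, all members have coordinates within $k$ of $I_C$, the members on leaves have coordinates in $I_C$, and at most two members are on the spine.

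*Proof.* Choose $b\in N_C$ with $x(b)\in I_C$. By (6), every $a\in C$ satisfies

$$\Phi_C(x(a))+(W_C-2)\lambda(a)\le\min\Phi_C+W_C-2.$$

For $a=b$ this is trivial. The first two statements follow.

Again by (6), all members of $C$ on the spine have the same value of $\Phi_C$. Their coordinates are distinct. If there were three, convexity would put the middle one in the interior of $I_C$, which is impossible. ◀

**Claim 7.** Every heavy group $C$ occupies all but at most two leaves of its own site, and all its members have coordinates within $k$ of $z(C)$.

*Proof.* We use induction in order of decreasing size. Since $I_C$ is a point, Claim 6 puts at least $|C|-2$ members on one site. The sites of light groups and of smaller heavy groups are too small for this. On the site of a larger heavy group, at most two leaves remain. So the site is that of $C$, and $I_C=\{z(C)\}$. Claim 6 now gives the bound on the coordinates. ◀

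**Claim 8.** Every light group $X$ has a member on one of its own sites, and all its members have coordinates within $k$ of that site.

*Proof.* Let $X=X_i$, and let $F$ be the number of its friends in later groups. Its balance is at least $-8$, so $F\le W_X/2$. The post $P_i$ is friends with $X$. By Claim 7, an agent of $N_X$ with coordinate above $z(P_i)+k$ is either light or in a heavy group after $P_i$. The number of such agents is at most

$$8r+F-|P_i|<W_X/2.$$

Together with the symmetric argument on the left, this gives

$$I_X\subseteq[z(P_{i-1})-k,\ z(P_i)+k]. \tag{9}$$

The only sites in this range are those of $P_{i-1}$, $X$, and $P_i$. By Claims 6 and 7, at most two members of $X$ are on the spine, and at most two are on the site of each of these posts. As $|X|=8$, some member is on a site of $X$. Let $s\in I_X$ be its coordinate. If $X$ is a variable group, then $I_X=\{s\}$, and Claim 6 finishes the proof.

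Let $X=T_j$ with $j<p$; the case of $T_p$ is symmetric. Inclusion (9) holds for all light groups. By Claims 6 and 7, every agent in a group after $X$ therefore has coordinate at least $z(P_i)-2k>s$. By the balance of $X$, the members of $N_X$ in these groups make up exactly half of $N_X$.

Since $s$ is a median, the entire other half has coordinates at most $s$. This half includes $X$. One of its members has coordinate exactly $s$, so fewer than half of $N_X$ lie strictly to the left of $s$. Thus $s$ is the left endpoint of $I_X$. By Claim 6, all members of $X$ have coordinates in $[s-k,s]$. ◀

The sites from Claim 8 define values $y_i\in Y_i$. Each agent's coordinate differs by at most $k$ from its coordinate in the canonical allocation for these values. Every value of every $\Phi_C$ thus differs by at most $k^2$ between the two allocations.

Take a member of $T_j$ on the site of $T_j$, and a member of its bait on the site of the bait. The former does not envy the latter, so (7) and (8) give

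$$0\le-16\Delta\sigma_j\Big(\sum_{i\in S_j}y_i-B_j\Big)+2k^2.$$

Since $\Delta=k^2$, the left-hand side of (2) is at most $1/8$. It is an integer, so constraint $j$ holds. The values $y_i$ therefore form a solution. Membership in W[1] follows from Theorem 1. ∎

## 4 Discussion

Unless $\mathrm{FPT}=\mathrm{W[1]}$, a small number of agents does not make EF-Existence fixed-parameter tractable, even on trees with symmetric preferences and ideal distances 1. This resolves Open Problem 1 of [6] and the accompanying question about treewidth and clique-width. We close with three directions that our results leave open.

**Combining the restrictions.** Theorem 2 needs large ideal distances, while the degrees in Theorem 4 grow with the parameter. We do not know whether the problem is hard on subcubic caterpillars when the preferences are symmetric and all ideal distances are 1. The tight exponent of Theorem 1 is also not established here for trees or for symmetric preferences.

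**One-sided ideal distances.** As observed in [6], asking for distance at most 1 is the same as asking for distance exactly 1. Theorem 4 therefore also gives W[1]-hardness for the "at most" model proposed there. Our reductions do not cover the "at least" model.

**Other stability notions.** Our gadgets rely on one agent's wish to take an occupied vertex. Swap stability also requires the other agent to gain, and jump stability concerns empty vertices. Classifying these notions by the number of agents will need different constructions.
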